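# Top Rank Generalization at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking at the top asks for a scoring function that puts most positive instances above all but a fraction $\delta$ of the negative instances. For TopPush trained on $m$ positives and $n$ negatives, Li, Jin and Zhou bounded the fraction of positives that miss this goal, with $\delta$ of order $\sqrt{\log m/n}$ and a dimension-dependent error. We prove a dimension-free bound, without logarithmic factors, that reaches $\delta$ of order $1/n$. For regularization parameter $\lambda\le1$, with probability $1-2e^{-t}$, this fraction exceeds the empirical loss by
$$O\Big(\frac1{\lambda n\delta}+\frac1{\lambda m}+\sqrt{\frac tm}\Big).$$
The first two terms improve quadratically on those given by uniform margin bounds. Unlike in stability bounds, they are not multiplied by $t$. We show that each term is necessary, and that TopPush is minimax optimal on separable data.

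## 1 Introduction

In bipartite ranking, a scoring function is learned from positive and negative examples so that positives receive the higher scores. When only the head of the list is read, a positive is useful only if very few negatives precede it. Several algorithms are designed for this goal [1, 2, 3]. Among them, the TopPush algorithm of Li, Jin and Zhou [4] compares each positive with the highest scored negative. Their generalization theorem [4, Theorem 3] bounds the probability that a positive is preceded by a fraction $\delta=O(\sqrt{\log m/n})$ of the negatives. A later extension to a prescribed false positive rate has the same orders [5].

Two kinds of general tools can be applied to this problem. The first is uniform convergence with a margin [6, 7], for which Larsen and Schalburg [8] obtained the tight bound. Such bounds cover all linear functions of a given norm, and they pay the inverse square of the margin. Hanneke and Kontorovich [9] removed the remaining logarithm for the hard-margin SVM, but their theorem allows neither an offset nor training errors, and TopPush has both.

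The second kind exploits regularization, through leave-one-out estimates [10], localization [11] or uniform stability [12, 13]. These methods produce terms of order $1/(\lambda m)$, but only in expectation or multiplied by a factor that grows with the confidence. Moreover, TopPush is not uniformly stable in its negatives, since a single negative can change the solution completely.

In this paper, we determine the worst-case generalization rate of TopPush. We show that the mass of negatives scoring $\gamma$ above the top training negative is bounded by a quantity *linear* in $1/\gamma$. For this we extend the counting argument of [9]. We also show that every event of probability $e^{-t}$ contains an event of probability $e^{-O(t)}$ on which the solution stays in a small ball whose radius *does not depend on* $t$. This separates the cost of complexity from the cost of confidence.

Section 2 fixes the setting and reviews the available bounds. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

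## 2 Accuracy at the Top: Uniform Convergence vs Stability

Let $\mathcal P^+$ and $\mathcal P^-$ be distributions on the unit ball of $\mathbb R^d$. Draw $x_1^+,\dots,x_m^+$ and $x_1^-,\dots,x_n^-$ independently from them. For $\lambda>0$, the TopPush solution $w^*$ minimizes
$$\frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^m\Big[1+\max_j w^\top x_j^--w^\top x_i^+\Big]_+^2. \tag{1}$$
Let $L$ be the second term at $w^*$, and let $b^*=\max_j w^{*\top}x_j^-$. As in [4], performance is measured by
$$P_b(w,\delta)=\Pr_{x^+}\big(h_b(x^+,w)\ge\delta\big),\qquad h_b(x,w)=\Pr_{x^-}\big(w^\top x\le w^\top x^-\big).$$
We call $P_b(w^*,\delta)-L$ the *gap*. Throughout, $t\ge1$, the letters $c,C,C_0,C_1,C_2$ denote positive absolute constants, and $\lesssim$ hides such a constant.

Theorem 3 of [4] states a gap of $O(\sqrt{(t+\log m)/m})$ at $\delta=O(\sqrt{\log m/n})$. The constants depend on the norm bound, and the proof contains the term $\sqrt{d\log m/m}$.

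A dimension-free bound follows from uniform convergence. Suppose $\lambda\le1$ and place a threshold at $b^*+\gamma$. Since $\|w^*\|^2\le2/\lambda$, the bound of [8] applied to the negatives permits $\delta=O((\log n/(\lambda\gamma^2)+t)/n)$. The Rademacher bound [6] applied to the positives then gives a gap of $O(\gamma+1/\sqrt{\lambda m}+\sqrt{t/m})$. The log-free stability theorem [13] can replace the middle term, but at best by $t/(\lambda m)$.

Our analysis uses the complexity
$$K_0=\|w^*\|^2+\frac{2L}{\lambda},\qquad K=\max\{1,K_0\}.$$
Here $K_0$ is $2/\lambda$ times the optimal value of (1). Comparison with $w=0$ gives $L\le1$ and $K_0\le2/\lambda$.

The next proposition identifies $K_0$ as the total mass of the dual variables on either class. Put $\mu=\lambda m/2$, so that $mL\le\mu K_0$. For $\theta=(w,b)$, write
$$z_i(\theta)=1+b-w^\top x_i^+,\qquad y_j(\theta)=w^\top x_j^--b.$$
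These are affine functions whose gradients have norm at most $\sqrt2$.

**Proposition 1.** *Let $\theta=(w,b)=(w^*,b^*)$ and $\alpha_i=[z_i(\theta)]_+/\mu$. There are $\beta_j\ge0$ with $\sum_i\alpha_i=\sum_j\beta_j=K_0$ such that, for every $\theta'=(w',b')$,*
$$\langle w,w-w'\rangle=\sum_i\alpha_i\big(z_i(\theta')-z_i(\theta)\big)+\sum_j\beta_jy_j(\theta'). \tag{2}$$

The proof is in Section 4.1.

## 3 Sharp Bounds for Top Accuracy

We first state the guarantee, then compare it with earlier bounds, and finally show that it is optimal.

### 3.1 Theoretical Guarantee

**Theorem 1.** *The following hold for every dimension, every pair of distributions and every $\lambda>0$.*

*(a) With probability at least $1-2e^{-t}$, simultaneously for all $\delta\ge C(K+t)/n$,*
$$P_b(w^*,\delta)\le L+C\left(\frac{LK}{n\delta}+\sqrt{\frac{Lt}{m}}+\frac{K+t}{m}\right). \tag{3}$$

*(b) Fix $\eta\in(0,3/4]$, and let $L_\eta$ be the fraction of training positives with score below $b^*+\eta$. With probability at least $1-2e^{-t}$,*
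$$P_b\Big(w^*,\,C\frac{K/\eta+t}{n}\Big)\le L_\eta+C\left(\sqrt{\frac{Lt}{m}}+\frac{K/\eta+t}{m}\right). \tag{4}$$

In both parts the empirical term has coefficient one, and the complexity never appears under a square root. Part (b) is a margin bound for the positives-at-the-top criterion, with dependence $1/\eta$ in place of the usual $1/\eta^2$.

**Corollary 1.** *Each of the following holds with probability at least $1-2e^{-t}$.*

*(a) If $\lambda\le1$, then for all $\delta\ge Ct/n$,*
$$P_b(w^*,\delta)-L\lesssim\frac1{\lambda n\delta}+\frac1{\lambda m}+\sqrt{\frac tm}. \tag{5}$$

*(b) Suppose the distributions are $\rho$-separable with $\rho\ge1$: some $u$ with $\|u\|\le\rho$ satisfies $u^\top x^+\ge u^\top x^-+1$ almost surely. If $\lambda\le1/m$, then*
$$P_b\Big(w^*,\,C\frac{\rho^2+t}{n}\Big)\lesssim\frac{\rho^2+t}{m}.$$

For (a), substitute $L\le1$ and $K\le2/\lambda$ into (3), and note that (5) is trivial when $\delta\lesssim K/n$ or $t>m$. For (b), comparison with $u$ gives $K\le\rho^2$ and $L\le\rho^2/(2m)$.

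### 3.2 Comparison of Rates

| Analysis | Level $\delta$ | Order of the gap |
|---|---|---|
| [4], for fixed $\lambda$ | order $\sqrt{(t+\log m)/n}$ | $\sqrt{(t+d\log m)/m}$ |
| derived from [6, 8] | $\delta\ge Ct/n$ | $\sqrt{\frac{\log n}{\lambda n\delta}}+\frac1{\sqrt{\lambda m}}+\sqrt{\frac tm}$ |
| derived from [8, 13], at best | $\delta\ge Ct/n$ | $\sqrt{\frac{\log n}{\lambda n\delta}}+\frac t{\lambda m}+\sqrt{\frac tm}$ |
| this paper | $\delta\ge Ct/n$ | $\frac1{\lambda n\delta}+\frac1{\lambda m}+\sqrt{\frac tm}$ |

*Table 1: Bounds on the gap of TopPush for $\lambda\le1$.*

For example, let $m=n$ and $\lambda\delta=n^{-1/2}$, with $t$ fixed. The two middle rows give about $n^{-1/4}$, while (5) gives $n^{-1/2}$. The table compares worst cases for a given $\lambda$. On a sample with $\|w^*\|^2\ll L/\lambda$, a uniform bound that uses the actual norm may still be smaller than (3).

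The gap stated in [4] has no term depending on $n$. In fixed dimension we recover this as well. The VC bound for consistent halfspaces [14] gives $\Pr(w^{*\top}x^->b^*)<C(d\log(en)+t)/n$ with probability $1-e^{-t}$. Using it with $\gamma=0$ in Section 4.5 removes $LK/(n\delta)$ from (3) for all $\delta$ above this level.

Theorem 2(i) below shows that an $n$-dependent term is unavoidable in high dimension. The proof of [4, Lemma 1] avoids it by bounding the number of positives with nonzero loss by $mL$, which does not hold for the loss in (1). We do not use that lemma.

### 3.3 Optimality

**Theorem 2.** *Let $\lambda\le1$. In each case below there are a dimension and a pair of distributions for which the gap of TopPush is as stated.*

1. *(i) If $1/n\le\delta\le1/2$, it is at least $1/(1+3\lambda n\delta)$ with probability at least $1/2$.*
2. *(ii) If $\delta\le t/(2n)\le1/2$, it is at least $8/9$ with probability at least $e^{-t}$.*
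3. *(iii) If $\delta\le1$, it is always at least $1/(2+\lambda m)$.*
4. *(iv) If $\delta\le1$, $t\le m$ and $\lambda\le c(t/m)^{1/4}$, it is at least $c\sqrt{t/m}$ with probability at least $ce^{-t}$.*

*Furthermore, let $1\le k\le\min\{m,n\}$ be an integer and let the dimension be large enough. For every learner producing a scoring function $f$, linear or not, there is a $\sqrt{k+1}$-separable pair with $\mathbb E P_b(f,k/(16n))\ge1/12$. There is also such a pair with $\mathbb E P_b(f,1/3)\ge k/(8m)$.*

Thus (5), capped at one, is the exact order of the worst-case gap when $\lambda\le cm^{-1/4}$, $Ct/n\le\delta\le1/2$ and $C\le t\le m$. The last two statements show that no algorithm improves either $\rho^2/n$ or $\rho^2/m$ in Corollary 1(b).

## 4 Proofs and Technical Details

We treat the negatives in Section 4.2 and the positives in Sections 4.3 and 4.4. Section 4.5 combines the two bounds.

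### 4.1 Proof of Proposition 1

The first-order condition for (1) reads $w=\sum_i\alpha_i(x_i^+-\bar x)$, where $\bar x$ is a convex combination of the negatives with score $b$. Hence
$$w=\sum_i\alpha_ix_i^+-\sum_j\beta_jx_j^-,\qquad \sum_j\beta_j=\sum_i\alpha_i,\qquad \beta_jy_j(\theta)=0.$$
Taking the inner product with $w-w'$ gives (2), because the terms in $b'-b$ cancel. Setting $\theta'=0$ in (2) gives $\|w\|^2=\sum_i\alpha_i-mL/\mu$, that is, $\sum_i\alpha_i=K_0$. $\square$

We record two consequences. Let $\theta,\theta'$ be solutions trained on subsets of a common pool, and set the coefficients of unused instances to zero. Adding the two copies of (2) gives
$$\|w-w'\|^2=-\sum_i(\alpha_i-\alpha_i')\big(z_i(\theta)-z_i(\theta')\big)+\sum_j\big(\beta_jy_j(\theta')+\beta_j'y_j(\theta)\big). \tag{6}$$
An instance used in both training sets makes a nonpositive contribution to the right side.

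Also, suppose $b$ and $b'$ are the same order statistic of the scores of one set of negatives. Then $|b-b'|\le\|w-w'\|$, so
$$\|\theta-\theta'\|^2\le2\|w-w'\|^2. \tag{7}$$

### 4.2 Negatives above the Threshold

The entropy induction in the next lemma, and its use through moments of a ghost sample, are due to Hanneke and Kontorovich [9]. We change the potential to obtain linear dependence on $1/\gamma$, and we use a three-way split to allow training errors.

**Lemma 1.** *Let $f_j$, $j\in I$, be finitely many affine functions with gradients of norm at most $\sqrt2$, and let $\kappa,\gamma>0$. Let $\mathcal B$ be a nonempty family of subsets of $I$. Suppose each $B\in\mathcal B$ has a vector $\theta_B$ and weights $c_j^B\ge0$ of total mass at most $\kappa$, such that:*

1. *$f_j(\theta_B)\ge\gamma$ for $j\in B$, and at most $k$ indices $j\in I$ have $f_j(\theta_B)>\gamma/2$;*
2. *for all $B,B'\in\mathcal B$,*
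$$\|\theta_B-\theta_{B'}\|^2\le2\sum_{j\in B'\setminus B}c_j^Bf_j(\theta_{B'})+2\sum_{j\in B\setminus B'}c_j^{B'}f_j(\theta_B).$$

*Then $\log|\mathcal B|\le3k+384\kappa/\gamma$.*

**Proof.** Let $B$ be uniform on $\mathcal B$, and abbreviate $f_j=f_j(\theta_B)$. Call $j$ *undecided* if $0<\Pr(j\in B)<1$. Let $M\le k$ be the expected number of undecided $j$ with $f_j>\gamma/2$, and let $V=\mathbb E\|\theta_B-\mathbb E\theta_B\|^2$. The function
$$\Psi(V)=\frac{128\kappa}{\gamma}\int_0^{V/(2\kappa\gamma)}\min\{u^{-1/2},u^{-2}\}\,du$$
is increasing, concave and at most $384\kappa/\gamma$. We prove $\log|\mathcal B|\le3M+\Psi(V)$ by induction on $|\mathcal B|$. The case $|\mathcal B|=1$ is trivial.

Otherwise, choose an undecided $j$ that maximizes $\mathbb E[f_j\mathbb I(f_j\ge\gamma)]$, and put
$$p=\Pr(f_j\ge\gamma)>0,\qquad q=\Pr(f_j>\gamma/2),\qquad D=\mathbb E[f_j\mid f_j\ge\gamma]\ge\gamma.$$
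Only undecided indices occur in condition 2. Averaging it over independent $B,B'$ therefore gives $V\le2\kappa pD$.

Split $\mathcal B$ into the three cells $\{j\in B\}$, $\{j\notin B,\ f_j\ge\gamma\}$ and $\{f_j<\gamma\}$, and let $Y$ be the cell containing $B$. Each cell is smaller than $\mathcal B$, and $j$ is decided in each. Averaged over the cells, $M$ decreases by at least $q$, and $V$ decreases by
$$v=\mathbb E\big\|\mathbb E[\theta_B\mid Y]-\mathbb E\theta_B\big\|^2.$$
By the chain rule for the entropy $H$, the induction hypothesis and concavity, it suffices to prove
$$H(Y)\le3q+\Psi(V)-\Psi(V-v). \tag{8}$$

If $q\ge1/2$, this follows from $H(Y)\le\log3$. If $q<1/2$, then $\mathbb E[f_j\mid f_j<\gamma]\le3\gamma/4\le3D/4$. The gradient bound then gives
$$v\ge\tfrac12p(1-p)(D/4)^2\ge pD^2/64.$$
In particular $u=V/(2\kappa\gamma)$ is positive, and $1/p\le D/(\gamma u)$. Using $\log x\le\min\{\sqrt x,x^2\}$ and $D\ge\gamma$, we get
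$$p\log\frac1p\le p\frac{D^2}{\gamma^2}\min\{u^{-1/2},u^{-2}\}\le v\Psi'(V)\le\Psi(V)-\Psi(V-v).$$
Finally, $H(Y)\le p\log(2e/p)\le3q+p\log(1/p)$, which proves (8). $\square$

**Proposition 2.** *With probability at least $1-e^{-t}$, for all $\gamma\in(0,1]$,*
$$\Pr_{x^-}\big(w^{*\top}x^-\ge b^*+\gamma\big)<C_1\frac{K/\gamma+t}{n}.$$

**Proof.** Condition on the positives, and denote the left side by $\varepsilon(\gamma)$. Fix $\kappa\ge1$ and an integer $k\ge1$, and let $\gamma=384\kappa/k$.

Draw $n+k$ negatives. Let $\mathcal B$ consist of those $k$-subsets $B$ for which the solution $\theta_B$, trained without $B$, has $K\le\kappa$ and $y_j(\theta_B)\ge\gamma$ for all $j\in B$. The threshold of each such solution is the $(k+1)$-st largest score among all $n+k$ negatives, so (7) applies. By (6), Lemma 1 applies with $f_j=y_j$ and $c_j^B=\beta_j$. Thus $|\mathcal B|\le e^{4k}$, and exchangeability gives
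$$\mathbb E\big[\varepsilon(\gamma)^k\,\mathbb I(K\le\kappa)\big]=\mathbb E|\mathcal B|\Big/\binom{n+k}{k}\le(e^4k/n)^k.$$
By Markov's inequality, the event $\{K\le\kappa,\ \varepsilon(384\kappa/k)\ge e^5k/n\}$ has probability at most $e^{-k}$.

Take the union of these events over $\kappa=2^i$, $i\ge0$, and integers $k\ge t+i+2$. Its probability is at most $e^{-t-2}(1-e^{-1})^{-2}\le e^{-t}$. Outside this union, given $\gamma$, choose $i$ with $K\le2^i<2K$ and $k=\lceil384\cdot2^i/\gamma+t+i+2\rceil$. Then $\varepsilon(\gamma)<e^5k/n$ and $k\lesssim K/\gamma+t$. $\square$

### 4.3 Localizing the Solution

Fix the negatives and a pool of $2m$ positives. Let $U$ be the uniform law on $m$-subsets $T\subset[2m]$, and let $\theta_T$ be the solution trained on $T$. The quantities $L,K_0,K$ now depend on $T$. Put $\sigma_j=-1$ for $j\in T$ and $\sigma_j=1$ otherwise.

We can generate $T$ by pairing the indices at random and choosing one index from each pair by a fair sign. Conditioning on the pairing shows that
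$$\mathbb E_Ue^{\langle u,\sigma\rangle}\le e^{\|u\|^2}\quad\text{for all }u\in\mathbb R^{2m}. \tag{9}$$
Write $\mathrm{KL}(Q)$ for the relative entropy of a law $Q$ with respect to $U$. For every $Q$ and every matrix $0\preceq H\preceq I$,
$$\|\mathbb E_Q\sigma\|^2\le4\,\mathrm{KL}(Q),\qquad \mathbb E_Q\,\sigma^\top H\sigma\le8\,\mathrm{KL}(Q)+4\operatorname{tr}H. \tag{10}$$
Both follow from $\mathbb E_Qf\le\mathrm{KL}(Q)+\log\mathbb E_Ue^f$. For the first, use (9) with $u=\mathbb E_Q\sigma/2$. For the second, introduce a standard Gaussian vector $g$, as in [15], to get
$$\mathbb E_Ue^{\sigma^\top H\sigma/8}=\mathbb E_g\mathbb E_Ue^{\langle\sigma,H^{1/2}g\rangle/2}\le\det(I-H/2)^{-1/2}\le e^{\operatorname{tr}H/2}.$$

The next lemma is the main step. The idea of spending entropy on a Gaussian tilt in order to control covariance comes from Eldan [16]; see also [17]. Here we select one tilt by a variational problem and combine it with Proposition 1.

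**Lemma 2.** *Let $\mu\ge1$, $h\ge1$ and $\kappa>0$. Suppose $U(\mathcal E)\ge e^{-h}$ and $K_0\le\kappa$ on $\mathcal E$. Then there are a vector $\bar\theta$ and a set $\mathcal E'\subset\mathcal E$ with $U(\mathcal E')\ge e^{-6h}$ such that every $T\in\mathcal E'$ satisfies*
$$\mu\|\theta_T-\bar\theta\|^2+\sum_{j\in T}\big([z_j(\theta_T)]_+-[z_j(\bar\theta)]_+\big)^2\le C_0\kappa. \tag{11}$$

**Proof.** *Step 1: choice of a measure.* Put $r=100\sqrt{\kappa/\mu}$ and $V(Q)=\mathbb E_Q\|\theta_T-\mathbb E_Q\theta_T\|^2$. Among the laws on the finite set $\mathcal E$, let $Q$ minimize
$$\mathrm{KL}(Q)+h\,\frac{V(Q)}{r^2+V(Q)}.$$
Comparison with $U(\cdot\mid\mathcal E)$ gives $\mathrm{KL}(Q)\le2h$. From now on, expectations are under $Q$. Set
$$V=V(Q),\qquad\bar\theta=\mathbb E\theta_T,\qquad\Delta=\theta_T-\bar\theta,\qquad\tau=\frac{hr^2}{(r^2+V)^2}.$$
Note that $V\le h/(4\tau)$.

The penalty is a concave function of the variance, with derivative $\tau$ at $V$. Hence $Q$ also minimizes $\mathrm{KL}(Q')+\tau V(Q')$. It follows that $(Q,\bar\theta)$ minimizes $\mathrm{KL}(Q')+\tau\mathbb E_{Q'}\|\theta_T-y\|^2$ jointly in $(Q',y)$.

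By the Gibbs variational principle, $Q(T)\propto e^{-\tau\|\theta_T-\bar\theta\|^2}$ on $\mathcal E$, and $\bar\theta$ maximizes $y\mapsto\sum_{T\in\mathcal E}e^{-\tau\|\theta_T-y\|^2}$. Comparing $y=\bar\theta+u$ with $\bar\theta$ gives $\mathbb Ee^{2\tau\langle u,\Delta\rangle}\le e^{\tau\|u\|^2}$. Expanding to second order at $u=0$, we obtain
$$\mathbb E\Delta\Delta^\top\preceq I/(2\tau). \tag{12}$$

*Step 2: the optimality condition.* Write $a_j=\nabla z_j$, $\xi_j=[z_j(\theta_T)]_+$ and $\bar\xi_j=[z_j(\bar\theta)]_+$. Let $W=\mathbb E\sum_{j\in T}(\xi_j-\bar\xi_j)^2$.

Apply (2) with $\theta'=\bar\theta$ and take expectations. The terms from the negatives are nonpositive, since $\bar\theta$ is an average of solutions with the same negatives. The left side becomes the variance of $w_T$, which is at least $V/2$ by (7). Since $(\xi_j-\bar\xi_j)\langle a_j,\Delta\rangle\ge(\xi_j-\bar\xi_j)^2$, we get
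$$\frac{\mu V}2+W\le-\sum_j\bar\xi_j\,\mathbb E\big[\mathbb I(j\in T)\langle a_j,\Delta\rangle\big]. \tag{13}$$

*Step 3: the right side of (13).* Let $\pi_j=Q(j\in T)$ and
$$Y^2=\sum_j\pi_j\bar\xi_j^2\le2\mu\kappa+2W,$$
where we used $mL\le\mu\kappa$. If $Y=0$, the right side of (13) vanishes, so assume $Y>0$.

By (10), the set $J=\{j:\pi_j<1/4\}$ has at most $32h$ elements. By (12) and Cauchy–Schwarz, its contribution is at most
$$\sum_{j\in J}\bar\xi_j\sqrt{\pi_j/\tau}\le Y\sqrt{32h/\tau}.$$

Let $F$ be the matrix with columns $\bar\xi_ja_j\,\mathbb I(j\notin J)$, so that $\operatorname{tr}FF^\top\le8Y^2$. As $\mathbb E\Delta=0$, the indices outside $J$ contribute $\frac12\mathbb E\langle F\sigma,\Delta\rangle$. Define
$$M=FF^\top+(8Y^2/h)I,\qquad H=F^\top M^{-1}F.$$
Then $0\preceq H\preceq I$ and $\operatorname{tr}H\le h$. By (10) and (12),
$$\mathbb E\,\sigma^\top H\sigma\le20h,\qquad \mathbb E\,\Delta^\top M\Delta\le\frac{4Y^2}\tau+\frac{8Y^2V}h\le\frac{6Y^2}\tau.$$
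Cauchy–Schwarz bounds this contribution by $Y\sqrt{30h/\tau}$. Altogether, the right side of (13) is at most $12sY$, where $s=\sqrt{h/\tau}=r+V/r$.

*Step 4: conclusion.* We have $12sY\le17s\sqrt{\mu\kappa}+145s^2+W/2$. Hence
$$\mu V+W\le34s\sqrt{\mu\kappa}+290s^2.$$
Since $|b_T|\le\|w_T\|$, we have $V\le2\kappa$. Together with $\mu\ge1$, this gives
$$s\sqrt{\mu\kappa}=100\kappa+\frac{\mu V}{100},\qquad s^2\le2\cdot10^4\kappa+\frac{4\mu V}{10^4}.$$
The resulting coefficient of $\mu V$ on the right is $0.456$. Thus $\mu V+W\le C_0\kappa/2$ for an absolute constant $C_0$.

By Markov's inequality, the set $\mathcal E'\subset\mathcal E$ on which (11) holds has $Q(\mathcal E')\ge1/2$. The data processing inequality gives $Q(\mathcal E')\log(1/U(\mathcal E'))\le\mathrm{KL}(Q)+\log2$. Therefore $U(\mathcal E')\ge e^{-6h}$. $\square$

### 4.4 Positives below the Threshold

We keep the same pool. The next lemma bounds the number of held-out errors in a set where few training instances have large loss.

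**Lemma 3.** *Fix $I\subset[2m]$, $\kappa>0$ and an integer $k\ge512\kappa$. Let $\mathcal G$ consist of the sets $T$ with $K_0\le\kappa$ and $|\{j\in I\cap T:z_j(\theta_T)>3/8\}|\le k$. Put*
$$N_T=|\{j\in I\setminus T:z_j(\theta_T)\ge3/4\}|.$$
*Then $U(T\in\mathcal G,\ N_T\ge e^8k)\le e^{-k}$.*

**Proof.** We may assume $k\le m$. Count the pairs $(T,B)$ in which $T\in\mathcal G$ and $B$ consists of $k$ of the indices counted by $N_T$.

Fix $R=T\cup B$. The possible sets $B$ satisfy Lemma 1 on the index set $R\cap I$, with $f_j=z_j$, $c_j^B=\alpha_j$, $\gamma=3/4$ and $2k$ in place of $k$. Indeed, condition 2 follows from (6), (7) and $\alpha_jz_j(\theta_T)\ge0$. So there are at most $e^{6k+512\kappa}\le e^{7k}$ such sets.

There are $\binom{2m}{m+k}\le\binom{2m}m$ choices of $R$. Hence $\mathbb E_U\big[\binom{N_T}k\mathbb I(T\in\mathcal G)\big]\le e^{7k}$. Now use $\binom Nk\ge(N/k)^k$ for $N\ge k$, and Markov's inequality. $\square$

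**Proposition 3.** *Fix $\omega\in(0,1/2]$ and let $\phi(z)=\min\{1,[z-1+\omega]_+/\omega\}$. With probability at least $1-e^{-t}$, for all $\gamma\in[0,\omega/2]$,*
$$m\Pr_{x^+}\big(w^{*\top}x^+\le b^*+\gamma\big)\le\sum_{i=1}^m\phi\big(z_i(w^*,b^*)+\gamma\big)+C\Lambda,$$
*where $\Lambda=K/\omega+\sqrt{mLt}+t$.*

**Proof.** Call $T$ *bad* if, for some $\gamma\in[0,\omega/2]$,
$$|\{j\notin T:z_j(\theta_T)\ge1-\gamma\}|>\sum_{j\in T}\phi(z_j(\theta_T)+\gamma)+C_2\Lambda.$$
It suffices to show that $U(\text{bad})\le e^{-t}/2$ for every pool, when $C_2$ is large enough. To see this, draw the pool independently from $\mathcal P^+$. Given the training sample and $\gamma$, the held-out count is binomial, so it is at least its mean minus one with probability at least $1/2$. The proposition with $C=C_2+1$ therefore fails with probability at most $2\Pr(\text{bad})$.

*The case $\mu<1$.* Here $mL\le K$, so at most $8K$ training instances have $z_j>3/8$. Apply Lemma 3 with $I=[2m]$, $\kappa=2^i$ and $k=\lceil512\kappa+t\rceil$, for all $i\ge0$. Outside a set of probability $e^{-t}/2$, we get $N_T\lesssim K+t$. Since $1-\gamma\ge3/4$, such a $T$ is not bad.

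*The case $\mu\ge1$.* Put $\kappa_i=2^i\omega^2\mu/(32C_0)$. Define the *level* of $T$ as the least $i\ge0$ with $K_0\le\kappa_i$. We show that the bad sets of level $i$ have probability less than $e^{-h}$, where $h=t+i+2$. Summing over $i$ then completes the proof.

At a level $i\ge1$, we have $\kappa_i<2K$, and so $2^i\lesssim K/(\omega^2\mu)$. Since $mL+K\le2\mu K$, it follows at every level that
$$h\lesssim\Lambda,\qquad\sqrt{(mL+K)(t+2^i)}\lesssim\Lambda. \tag{14}$$
For $i=0$ this uses $t\ge1$.

Suppose that the bad sets of level $i$ have probability at least $e^{-h}$. Lemma 2 supplies $\bar\theta$ and $\mathcal E'$, with $\|\theta_T-\bar\theta\|\le r_i:=\omega\sqrt{2^i/32}$ on $\mathcal E'$. Define
$$A=\{j:z_j(\bar\theta)>1/4\},\qquad I=[2m]\setminus A,$$
$$Z=\sup_{\|\theta-\bar\theta\|\le r_i,\ 0\le\gamma\le\omega/2}\ \sum_{j\in A}\sigma_j\phi(z_j(\theta)+\gamma).$$
The center $\bar\theta$ and the sets $A,I$ do not depend on $T$. Each of the following statements fails with $U$-probability at most $e^{-7h}$.

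- **(E1)** $Z\lesssim\sqrt{|A|(t+2^i)}$. Condition on the pairing, and treat the first and second members of the pairs separately. The Rademacher contraction inequality bounds the conditional mean of $Z$ by $(2/\omega)(\sqrt2r_i+\omega/2)\sqrt{|A|}$. At most $|A|$ signs affect $Z$, each by at most $2$. McDiarmid's inequality therefore adds at most $\sqrt{14h|A|}$.
- **(E2)** $|A|\le4|A\cap T|+28h$. By (9), with the stated probability, $|A|-2|A\cap T|=\sum_{j\in A}\sigma_j\le2\sqrt{7h|A|}\le|A|/2+14h$.
- **(E3)** If $T\in\mathcal G$, then $N_T<e^8k$. This is Lemma 3 with $\kappa=\kappa_i$ and $k=\lceil(64C_0+512)\kappa_i+7h\rceil$.

Since $3e^{-7h}<e^{-6h}$, some $T\in\mathcal E'$ satisfies all three. For this $T$, let $\nu$ be the number of $j\in T$ with
$$\big|[z_j(\theta_T)]_+-[z_j(\bar\theta)]_+\big|>1/8.$$
If $i=0$, then $|z_j(\theta_T)-z_j(\bar\theta)|\le\sqrt2r_0\le1/8$ for all $j$, so $\nu=N_T=0$. If $i\ge1$, then (11) gives $\nu\le64C_0\kappa_i$. Every $j\in I\cap T$ with $z_j(\theta_T)>3/8$ is counted by $\nu$, so $T\in\mathcal G$ and (E3) applies. In both cases,
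$$\nu\lesssim K,\qquad N_T\lesssim\Lambda.$$

We next bound $Z$. If $|A|\le56h$, then $Z\le|A|\lesssim\Lambda$. Otherwise (E2) gives $|A|\le8|A\cap T|$. Each $j\in A\cap T$ either has $z_j(\theta_T)\ge1/8$ or is counted by $\nu$. Thus $|A|\le8(64mL+\nu)\lesssim mL+K$, and (E1) and (14) again give $Z\lesssim\Lambda$.

Finally, $\phi(z+\gamma)=1$ whenever $z\ge1-\gamma$. So for every $\gamma\in[0,\omega/2]$,
$$|\{j\notin T:z_j(\theta_T)\ge1-\gamma\}|\le\sum_{j\in T}\phi(z_j(\theta_T)+\gamma)+Z+N_T.$$
None of the constants above depends on $C_2$. For large $C_2$, this contradicts the badness of $T$. $\square$

### 4.5 Proof of Theorem 1

Propositions 2 and 3 hold together with probability at least $1-2e^{-t}$. If $\delta\ge C_1(K/\gamma+t)/n$, every positive with score above $b^*+\gamma$ has $h_b<\delta$. Therefore
$$P_b(w^*,\delta)\le\frac1m\sum_i\phi\big(z_i(w^*,b^*)+\gamma\big)+\frac{C\Lambda}m$$
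for each such $\gamma\le\omega/2$.

For (a), let $\delta\ge8C_1(K+t)/n$. Take $\omega=1/2$ and $\gamma=2C_1K/(n\delta)\le1/4$. The inequality $2z-a\le z^2/a$, with $a=1-2\gamma$, gives
$$\phi(z+\gamma)\le[2z-(1-2\gamma)]_+\le\frac{[z]_+^2}{1-2\gamma}\le(1+4\gamma)[z]_+^2.$$
This proves (3).

For (b), take $\omega=2\eta/3$ and $\gamma=\eta/3$. Then $\phi(z+\gamma)\le\mathbb I(z>1-\eta)$, which proves (4). $\square$

### 4.6 Proof of Theorem 2

Let $e_0,e_1,\dots,e_d$ be orthonormal.

*Parts (i) and (ii).* Take $d=2n$ and $x^+=0$. Let $x^-=-e_0$ with probability $1-q$, and otherwise let $x^-$ be uniform on $\{-e_1,\dots,-e_d\}$. Suppose the sample contains $N$ distinct negatives. Minimizing (1) shows that $w^*$ equals $u=2/(2+\lambda N)$ on their coordinates and zero elsewhere. Hence $L=(1-u)^2$, and every unseen negative scores as high as $x^+$.

For (i), take $q=2\delta$. The unseen mass is at least $\delta$, so $P_b=1$ and the gap is at least $u$. Since $\mathbb EN\le3n\delta$, we have $N\le6n\delta$ with probability at least $1/2$.

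For (ii), take $q=t/(2n)$. With probability $(1-q)^n\ge e^{-t}$, only $-e_0$ is seen. Then $P_b=1$ and $L\le1/9$.

*Parts (iii) and (iv).* Take $x^-=0$. Let $x^+=e_0$ with probability $1-q$, and otherwise let $x^+$ be uniform on $\{e_1,\dots,e_d\}$. If $e_i$ occurs $N_i$ times, then $w_i^*=N_i/(\mu+N_i)$. Unseen positives have $h_b=1$, so $P_b\ge q-m/d$.

For (iii), take $q=1$. Then $L\le\mu/(\mu+1)$, and the claim follows for large $d$.

For (iv), take $q=1/2$. The standard lower bound on binomial tails gives an absolute $c_1>0$ such that $N_0\ge m/2+c_1\sqrt{mt}$ with probability at least $c_1e^{-t}$, for $1\le t\le m$. On this event, $L\le1/2-c_1\sqrt{t/m}+\lambda^2$. The claim follows for small $c$ and large $d$.

*Arbitrary learners.* We adapt the rare-point construction of [18]. Choose a uniformly random $k$-subset $R\subset[d]$. Let $\mathcal P^-$ put mass $1/(2n)$ on each $e_i$, $i\in R$, and the rest on $e_0$. Let $\mathcal P^+$ be uniform on $\{e_i:i\in[d]\setminus R\}$. The vector $-e_0-\sum_{i\in R}e_i$ shows that this pair is $\sqrt{k+1}$-separable.

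The sample contains at most $k/2$ elements of $R$ in expectation. So with probability at least $1/3$, the unseen part $R'$ has size at least $k/4$. For large $d$, a fresh positive is unseen with probability at least $1/2$. Given this and the sample, it is exchangeable with the elements of $R'$. With conditional probability at least $1/2$, at least half of $R'$ therefore scores as high as it does, which gives $h_b\ge k/(16n)$. Thus $\mathbb EP_b(f,k/(16n))\ge1/12$.

Now interchange the two classes and use masses $1/(2m)$. A fresh positive is an unseen element of $R$ with probability at least $k/(4m)$. Given this and the sample, it is uniform among the unseen indices in $[d]$. With probability at least $1/2$, at least half of these indices score as high as it does, which gives $h_b\ge1/3$ for large $d$. Thus $\mathbb EP_b(f,1/3)\ge k/(8m)$.

Both bounds hold on average over $R$, so each holds for some $R$. $\square$

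## 5 Conclusion and Future Work

We have given a dimension-free guarantee for the top accuracy of TopPush in which complexity enters linearly and separately from confidence. The bound has the exact worst-case order for $\lambda\le cm^{-1/4}$, and it shows that TopPush is minimax optimal on separable data. Our constants are large, and reducing them is necessary before the bound can serve as a numerical certificate. It also remains open whether $L$ can be replaced by $L_\eta$ under the square root in (4), and whether the same rates hold when the threshold averages several top negatives, as in [5].

## References

1. C. Rudin. The P-norm push: a simple convex ranking algorithm that concentrates at the top of the list. *JMLR*, 2009.
2. S. Agarwal. The infinite push: a new support vector ranking algorithm that directly optimizes accuracy at the absolute top of the list. *SDM*, 2011.
3. S. Boyd, C. Cortes, M. Mohri and A. Radovanovic. Accuracy at the top. *NIPS*, 2012.
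4. N. Li, R. Jin and Z.-H. Zhou. Top rank optimization in linear time. *NIPS*, 2014. arXiv:1410.1462.
5. A. Zhang, N. Li, J. Pu, J. Wang, J. Yan and H. Zha. τ-FPL: tolerance-constrained learning in linear time. *AAAI*, 2018. arXiv:1801.04701.
6. P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
7. F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891, 2023.
8. K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
9. S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
10. T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 2003.
11. K. Sridharan, S. Shalev-Shwartz and N. Srebro. Fast rates for regularized objectives. *NIPS*, 2008.
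12. O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
13. T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
14. A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
15. D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.
16. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530, 2018.
17. A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.
18. A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
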